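\documentclass[10pt]{article}
\usepackage{palatino,amsmath,amsthm,amssymb,enumerate,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm F}^2}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Sparse Linear Auto-Encoders: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Principal components analysis (PCA) builds $k$ features from all the variables in a data set. Magdon-Ismail and Boutsidis showed that $O(k/\varepsilon)$ variables are enough to come within a factor $1+\varepsilon$ of its reconstruction error, and that such a sparse encoder can be found quickly. Their proof is a reduction to column subset selection, which is in turn solved by dual-set sparsification followed by adaptive sampling. We give a short, self-contained proof in which one greedy loop builds the encoder directly from approximate principal components. The argument uses no probability and gives a stronger theorem. For every sparsity $r>k$, a deterministic algorithm achieves the approximation ratio $1+2k/(r-k)$ within the original time bound.
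\end{abstract}

\section{Introduction}

A linear auto-encoder compresses each data point to a few linear features, from which a second linear map tries to recover the point. Let the rows of $X\in\R^{n\times d}$ be the data. An encoder $H\in\R^{d\times k}$ produces the features $XH$, and a decoder $G\in\R^{k\times d}$ produces the reconstruction $XHG$. An encoder is judged by its best decoder.

\begin{definition}[Information Loss \cite{MB15}]
$\ell(H,X)=\min_{G\in\R^{k\times d}}\FS{X-XHG}$.
\end{definition}

The smallest possible loss is $\FS{X-X_k}$, where $X_k$ is a best rank-$k$ approximation to $X$. PCA attains it, but its features usually involve all $d$ variables and are hard to interpret. Call $H$ \emph{$r$-sparse} if each of its columns has at most $r$ non-zero entries. The main theorem of Magdon-Ismail and Boutsidis says that sparsity costs little.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
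\underline{\bf The sparse linear encoder theorem \cite[Theorem 7]{MB15}}\\[0.1in]
For $k\le\rank(X)$ and $r>5k$, a randomized algorithm finds, in time $O(ndr+(n+d)r^2+dk^3)$, an $r$-sparse encoder $H$ with
\[
\mathbb E[\ell(H,X)]\le\Bigl(1+\frac{5k}{r-5k}\Bigr)\FS{X-X_k}.
\]
\end{minipage}}
\end{center}

\noindent
Their encoder also has orthonormal columns and at most $r$ non-zero \emph{rows}, so all the features use the same $r$ variables. Our goal is a simpler proof of this theorem, including the running time and these two properties.

\subsection{Notation}

The standard basis vectors are $e_1,e_2,\ldots$. We write $\FN{A}$, $\|A\|_2$ and $A^\dagger$ for the Frobenius norm, the operator norm and the pseudo-inverse. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $B\succ0$ means that $B$ is positive definite. The columns of $V_k\in\R^{d\times k}$ are the top $k$ right singular vectors of $X$, so $X_k=XV_kV_k\tp$. As in \cite{MB15}, running times count arithmetic operations, and the SVD of an $m\times d$ matrix is charged $O(md\min\{m,d\})$.

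\subsection{Outline of Results}

\paragraph{A Deterministic Sparse Encoder.}
For every $r>k$, we construct an orthonormal encoder with at most $r$ non-zero rows and
\[
\ell(H,X)\le\Bigl(1+\frac{2k}{r-k}\Bigr)\FS{X-X_k}
\]
in time $O(ndr+\min\{r,d\}k^3)$ (Theorem~\ref{thm:main}). Beyond basic facts about the SVD, the proof needs only the Cauchy--Schwarz inequality and the Sherman--Morrison formula.

\paragraph{The Idea.}
Let $Z$ hold approximate principal components, and let $E=X-XZZ\tp$. Take any matrix $T$ with $r$ non-zero rows such that $Z\tp T$ has rank $k$. The encoder $T(Z\tp T)^\dagger$ then has loss at most $\FS{E}+\FS{ET(Z\tp T)^\dagger}$. The existing proof takes $T$ to be a rescaled sampling matrix and bounds the last term by $\FS{ET}\|(Z\tp T)^\dagger\|_2^2$. The resulting guarantee stays above $2$ however large $r$ is, which is why a second stage is needed. We exchange the two norms:
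\[
\FS{ET(Z\tp T)^\dagger}\le\|ET\|_2^2\,\FS{(Z\tp T)^\dagger}.
\]
The second factor is the trace of an inverse, and a standard potential argument makes it $k/(r-k)$. To control the first, note that adding old columns of $T$ to a new column creates no new non-zero rows. We can therefore apply a Gram--Schmidt correction to each new column of $ET$ for free. Because $EZ=0$, the correction does not spoil the averaging step of the potential argument; this is the content of \eqref{eq:average} below.

\subsection{Discussion of Related Work}

\paragraph{The Existing Proof.}
The simplest complete proof that we know of is the one in \cite{MB15}, together with the column selection theorem of Boutsidis, Drineas and Magdon-Ismail \cite{BDM14} that it quotes. It has five parts:
\begin{enumerate}[(i)]\itemsep0pt
\item an approximate SVD;
\item dual-set sparsification, a barrier argument that gives a constant ratio;
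\item the adaptive sampling theorem \cite{DRVW06,DV06}, which improves the ratio to $1+O(k/r)$;
\item a lemma that identifies the best rank-$k$ approximation in the span of the selected columns;
\item a reduction that extracts an encoder from that approximation.
\end{enumerate}
We keep an approximate SVD, needed only for speed, and an argument of about the size of (ii). Parts (iii), (iv) and (v) disappear. So does the separate derandomization of adaptive sampling \cite{BW14}, which \cite{MB15} proposes for a slower deterministic variant.

\paragraph{Other Approaches to Column Selection.}
Guruswami and Sinop \cite{GS12} obtain the ratio $(r+1)/(r+1-k)$ by volume sampling. Their theorem uses the whole span of the $r$ columns, that is, $r$ features instead of $k$, and their sampler takes $O(rnd\min\{n,d\})$ time. Epperly \cite{E26} shows that random pivoting reaches the ratio $1+\varepsilon$ with $O(k/\varepsilon+k\sqrt{\log k})$ columns, again using the whole span. For $r=k$, Osinsky \cite{O23} obtains the ratio $k+1$ from a single SVD by updating a residual as columns are chosen. Cortinovis and Kressner \cite{CK26} give a randomized counterpart. These two algorithms are close in spirit to ours, but they do not give a ratio near $1$ with $k$ features.

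\paragraph{Borrowed Tools.}
Lemma~\ref{lem:pca} is the Frequent Directions method of Liberty \cite{L13}, with the relative-error analysis of Ghashami and Phillips \cite{GP14}. Lemma~\ref{lem:barrier} is a form of the lower barrier step of Batson, Spielman and Srivastava \cite{BSS12}, which is also used without an upper barrier in \cite{BDM14,KO25}. The decomposition \eqref{eq:pyth} is from \cite[Lemma 3.1]{BDM14}. We prove all three in full. What we believe to be new is the loop of Section~\ref{sec:loop} and its analysis.

\section{Optimal Sparse Linear Encoder}

We begin with the two known lemmas. We then describe the loop that makes an encoder sparse, and deduce the main theorem.

\subsection{Approximate PCA and the Barrier Step}

\begin{lemma}[Approximate PCA \cite{L13,GP14}]\label{lem:pca}
Let $k\le\rank(X)$ and let $p>k$ be an integer. In $O(ndp)$ time, one can compute $Z\in\R^{d\times k}$ with $Z\tp Z=I$ and
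\[
\FS{X-XZZ\tp}\le\frac{p}{p-k}\FS{X-X_k}.
\]
\end{lemma}

\begin{proof}
Start with an empty matrix $S$ and read $X$ in blocks of $p$ rows. After appending a block to $S$, use the SVD to write $S\tp S=\sum_i\lambda_ig_ig_i\tp$, where the $g_i$ are orthonormal and $\lambda_1\ge\lambda_2\ge\cdots$ is padded with zeros. Replace the rows of $S$ by the vectors $\sqrt{\lambda_i-\lambda_p}\,g_i\tp$ with $\lambda_i>\lambda_p$. There are $\lceil n/p\rceil$ blocks, and $S$ never has more than $\min\{2p,n\}$ rows, so this takes $O(ndp)$ time.

Each replacement subtracts $\sum_i\min\{\lambda_i,\lambda_p\}g_ig_i\tp$ from $S\tp S$. This matrix has operator norm $\lambda_p$ and trace at least $p\lambda_p$. Summing over the blocks, the final $D=X\tp X-S\tp S$ satisfies $D\succeq0$ and $\|D\|_2\le\Tr(D)/p$.

Let $Z$ hold the top $k$ right singular vectors of the final $S$, completed to $k$ orthonormal vectors if necessary. Put $P=I-ZZ\tp$ and $P_*=I-V_kV_k\tp$. Then
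\begin{align*}
\FS{XP}&=\FS{SP}+\Tr(DP)\le\FS{SP_*}+\Tr(D),\\
\FS{XP_*}&=\FS{SP_*}+\Tr(DP_*)\ge\FS{SP_*}+(1-k/p)\Tr(D).
\end{align*}
Hence $\FS{XP_*}\ge(1-k/p)\FS{XP}$.
\end{proof}

The next lemma says when a multiple of the identity can be traded for a rank-one matrix without changing the trace of the inverse.

\begin{lemma}[Barrier step, after \cite{BSS12}]\label{lem:barrier}
Let $\eta>0$ and $\delta=1/(1+\eta)$. Suppose that $B+\delta I\succ0$ and $\Tr\bigl((B+\delta I)^{-1}\bigr)=\eta$. Then $B\succ0$, $\Tr(B^{-1})>\eta$, and
\begin{equation}\label{eq:K}
K=\frac{B^{-2}}{\Tr(B^{-1})-\eta}-B^{-1}
\end{equation}
has the following properties:
\begin{enumerate}[(i)]\itemsep0pt
\item $\Tr(K)>1$ and $K\succeq-B^{-1}$;
\item if $a\tp Ka=1$, then $\Tr\bigl((B+aa\tp)^{-1}\bigr)=\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every eigenvalue of $B+\delta I$ is at least $1/\eta>\delta$, so $B\succ0$. Let $x_i$ be the eigenvalues of $B^{-1}$, and put $\alpha=\sum_ix_i$ and $\beta=\sum_ix_i^2$. Then $\eta=\sum_ix_i/(1+\delta x_i)<\alpha$, which also gives $K\succeq-B^{-1}$. By Cauchy--Schwarz,
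\[
\alpha^2\le\sum_i\frac{x_i}{1+\delta x_i}\cdot\sum_ix_i(1+\delta x_i)=\eta(\alpha+\delta\beta).
\]
Rearranging, $\beta/(\alpha-\eta)\ge\alpha/(\eta\delta)=\alpha+\alpha/\eta$, so $\Tr(K)\ge\alpha/\eta>1$. For (ii), the Sherman--Morrison formula gives
\[
\Tr\bigl((B+aa\tp)^{-1}\bigr)=\alpha-\frac{a\tp B^{-2}a}{1+a\tp B^{-1}a},
\]
and $a\tp Ka=1$ says exactly that the fraction equals $\alpha-\eta$.
\end{proof}

\subsection{Sparse Linear Encoders from One Greedy Loop}\label{sec:loop}

The dense encoder $H=Z$ satisfies $Z\tp H=I$ and $EH=0$. The algorithm below finds a sparse $H$ that satisfies the first equation exactly and the second approximately.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\underline{\bf Greedy Sparsification Algorithm}\\[0.1in]
{\bf Inputs:} $Z\in\R^{d\times k}$ with $Z\tp Z=I$; $E=[f_1,\ldots,f_d]\in\R^{n\times d}$ with $EZ=0$ and $\FN{E}\le1$; sparsity $r>k$.

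{\bf Output:} $H\in\R^{d\times k}$ with at most $r$ non-zero rows.
\begin{algorithmic}[1]
\STATE Set $\eta=k/(r-k)$, $\delta=1/(1+\eta)$ and $T=[\ ]$.
\FOR{$j=0$ to $r-1$}
\STATE Let $A=Z\tp T$, $Q=ET$ and $B=AA\tp+(r-j-1)\delta I$. Define $K$ by \eqref{eq:K}.
\STATE For $1\le i\le d$, define $u_i=e_i-TQ\tp f_i$ and
\[
y_i=Z\tp u_i,\qquad s_i=y_i\tp Ky_i,\qquad m_i=f_i\tp(I-QQ\tp)f_i.
\]
\STATE Choose any $i$ with $s_i>m_i$, and append the column $t=u_i/\sqrt{s_i}$ to $T$.
\ENDFOR
\STATE Return $H=T(Z\tp T)^\dagger$.
\end{algorithmic}
\end{minipage}}
\end{center}

\noindent
The term $TQ\tp f_i$ is the Gram--Schmidt correction. The same index may be chosen more than once.

\begin{theorem}[Greedy sparsification]\label{thm:loop}
The algorithm is well defined. Its output has at most $r$ non-zero rows and satisfies
\[
Z\tp H=I,\qquad \FS{EH}\le\frac{k}{r-k}.
\]
\end{theorem}

\begin{proof}
We show by induction that when $T$ has $j$ columns, with $A=Z\tp T$ and $Q=ET$,
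\begin{enumerate}[(a)]\itemsep0pt
\item $T$ has at most $j$ non-zero rows;
\item $M=I-QQ\tp\succeq0$;
\item $AA\tp+(r-j)\delta I$ is positive definite, and its inverse has trace $\eta$.
\end{enumerate}
These hold for $j=0$, because $r\delta=r-k$. Assume them for some $j<r$. By (c), Lemma~\ref{lem:barrier} applies to $B$.

\emph{A suitable index exists.}
Let $W=Q\tp E$ and $Y=[y_1,\ldots,y_d]=Z\tp-AW$. Since $EZ=0$, we have $WZ=0$, and so
\[
YY\tp=I+AWW\tp A\tp.
\]
Since $AA\tp\preceq B$, we have $\|B^{-1/2}A\|_2\le1$, and so $A\tp KA\succeq-A\tp B^{-1}A\succeq-I$. Together with $\Tr(K)>1\ge\FS{E}$, this gives
\begin{equation}\label{eq:average}
\sum_is_i=\Tr(K)+\Tr(W\tp A\tp KAW)>\FS{E}-\FS{W}=\sum_im_i.
\end{equation}
Thus $s_i>m_i$ for some $i$. By (b), $m_i\ge0$, so $s_i>0$ and $t$ is defined.

\emph{The three properties persist.}
The new column $t$ is a combination of $e_i$ and the old columns, which gives (a). The new column of $Q$ is $q=Et=Mf_i/\sqrt{s_i}$. For every $x\in\R^n$, Cauchy--Schwarz for the semidefinite form $M$ gives
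\[
(x\tp q)^2=\frac{(x\tp Mf_i)^2}{s_i}\le\frac{m_i}{s_i}\,x\tp Mx\le x\tp Mx.
\]
So $M-qq\tp\succeq0$, which is (b). The new column of $A$ is $a=y_i/\sqrt{s_i}$. It satisfies $a\tp Ka=1$, so Lemma~\ref{lem:barrier}(ii) gives (c).

\emph{The output.}
At $j=r$, property (c) says that $A$ has rank $k$ and $\FS{A^\dagger}=\Tr\bigl((AA\tp)^{-1}\bigr)=\eta$. Therefore $Z\tp H=AA^\dagger=I$. By (b), $\|Q\|_2\le1$, so $\FS{EH}=\FS{QA^\dagger}\le\eta$. By (a), $H=TA^\dagger$ has at most $r$ non-zero rows.
\end{proof}

Evaluating every $s_i$ would cost $O(dk^2)$ per round. We need only one suitable index, so we can save a factor of $k$ by first finding a group that contains one.

\begin{lemma}[Running time]\label{lem:time}
If $k\le n$, the algorithm can be implemented in $O(ndr+rk^3)$ time.
\end{lemma}

\begin{proof}
Store $T$, $TQ\tp$, $AA\tp$, $Y$ and the $m_i$. Once the index is chosen, compute $t$, $a=Z\tp t$, $q=Et$ and $w=E\tp q$. Add $tq\tp$ to $TQ\tp$ and $aa\tp$ to $AA\tp$. Subtract $aw\tp$ from $Y$ and $w_i^2$ from each $m_i$. All this costs $O(nd)$, and computing $K$ costs $O(k^3)$.

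To choose the index, split $\{1,\ldots,d\}$ into $k$ fixed groups $J$ of size $O(d/k)$, and store $\Gamma_J=\sum_{i\in J}y_iy_i\tp$ for each. When $Y$ is updated, $\Gamma_J$ changes by $(\sum_{i\in J}w_i^2)aa\tp-ab\tp-ba\tp$, where $b=\sum_{i\in J}w_iy_i$ uses the old $y_i$. These updates cost $O(dk+k^3)$ in all. By \eqref{eq:average}, some group has $\Tr(K\Gamma_J)>\sum_{i\in J}m_i$. We find one in $O(k^3+d)$ time and test its members in $O(dk)$ time.

Each round thus costs $O(nd+k^3)$. Initialization and the last step cost $O(nd+drk)$.
\end{proof}

We can now assemble the encoder.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\underline{\bf Deterministic Sparse Encoder Algorithm}\\[0.1in]
{\bf Inputs:} $X\in\R^{n\times d}$; number of features $k\le\rank(X)$; sparsity $r>k$.

{\bf Output:} An orthonormal encoder with at most $r$ non-zero rows.
\begin{algorithmic}[1]
\STATE Compute $Z$ by Lemma~\ref{lem:pca} with $p=r+k$, and set $E=X-XZZ\tp$.
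\STATE If $r\ge d$, set $H=Z$. Otherwise compute $H$ by greedy sparsification of $Z$ and $E/\FN{E}$ (or of $Z$ and $0$, if $E=0$).
\STATE Orthonormalize the columns of $H$ and return the result.
\end{algorithmic}
\end{minipage}}
\end{center}

\begin{theorem}[Sparse Linear Encoder]\label{thm:main}
Let $X\in\R^{n\times d}$, $1\le k\le\rank(X)$ and $r>k$. In time $O(ndr+\min\{r,d\}k^3)$, the algorithm above returns an encoder $H\in\R^{d\times k}$ with orthonormal columns, at most $r$ non-zero rows, and
\[
\ell(H,X)\le\Bigl(1+\frac{2k}{r-k}\Bigr)\FS{X-X_k}.
\]
\end{theorem}

\begin{proof}
After step 2, $H$ has at most $r$ non-zero rows, $Z\tp H=I$, and $\FS{EH}\le\frac{k}{r-k}\FS{E}$. This is immediate if $H=Z$, and follows from Theorem~\ref{thm:loop} otherwise. Use the decoder $Z\tp$. From $X=XZZ\tp+E$ and $Z\tp H=I$, we get $X-XHZ\tp=E-EHZ\tp$. The two terms on the right are orthogonal because $EZ=0$. Hence
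\begin{equation}\label{eq:pyth}
\ell(H,X)\le\FS{X-XHZ\tp}=\FS{E}+\FS{EH}\le\frac{r}{r-k}\FS{E}.
\end{equation}
Lemma~\ref{lem:pca} gives $\FS{E}\le\frac{r+k}{r}\FS{X-X_k}$, so the ratio is at most $\frac{r+k}{r-k}=1+\frac{2k}{r-k}$.

Since $Z\tp H=I$, the matrix $H$ has rank $k$. Step 3 therefore multiplies it on the right by an invertible matrix, which changes neither its zero rows nor its loss. That step takes $O(dk^2)$ time, and forming $E$ takes $O(ndk)$. Lemmas~\ref{lem:pca} and~\ref{lem:time} account for the rest.
\end{proof}

\paragraph{Comments.}
\begin{enumerate}[1.]
\item Theorem~\ref{thm:main} contains the theorem of \cite{MB15} stated in the introduction. A matrix with at most $r$ non-zero rows is $r$-sparse, the running time is $O(ndr+dk^3)$, and $2k/(r-k)<5k/(r-5k)$ for $r>5k$.

\item If one can afford a full SVD, Lemma~\ref{lem:pca} is unnecessary. With $Z=V_k$, inequality \eqref{eq:pyth} gives the ratio $1+k/(r-k)$. So $k+\lceil k/\varepsilon\rceil$ non-zero rows suffice for the ratio $1+\varepsilon$. In the worst case $k/\varepsilon$ non-zero rows are necessary \cite[Section 2.3]{MB15}. This removes the factor of two between the upper and lower bounds of \cite{MB15} as $\varepsilon\to0$.

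\item The reconstruction in \eqref{eq:pyth} has rank at most $k$, and its columns lie in the span of at most $r$ columns of $X$. The existence of $O(k/\varepsilon)$ columns whose span contains a relative-error rank-$k$ approximation \cite{BDM14} is therefore a corollary of the proof.
\end{enumerate}

\section{Discussion}

It turns out to be easier to build a sparse encoder directly than to select columns first. The encoder may mix the chosen variables in any way, and using this freedom during the selection lets one barrier argument reach relative error.

Our analysis is in exact arithmetic, and we have not studied the numerical behavior of the loop. Like the batch algorithm of \cite{MB15}, it needs $k$ in advance. It does not address their question of whether an encoder built one feature at a time can also achieve the ratio $1+\varepsilon$.

\end{document}
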